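# Positive Cores for Piecewise-Deterministic Markov Processes with Rough Jump Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the smooth compactly supported functions form a core for the generator of a piecewise-deterministic Markov process (PDMP). The vector field is locally Lipschitz, and the jumps need not be differentiable, contractive or isometric. We show that a cut-off condition is necessary and sufficient for the process to be Feller with the test functions as a *positive* core, meaning that nonnegative functions can be approximated by nonnegative ones. The condition follows from an explicit Lyapunov criterion whose growth bound is sharp. An analogous equivalence holds in $L^p(\pi)$ for merely measurable jump kernels. For the Bouncy Particle Sampler and the Zig-Zag process with a Sobolev target density, the test functions are a core in $L^p(\pi)$ as soon as the formal generator maps them into that space.

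## 1 Introduction

Markov chain Monte Carlo (MCMC) methods approximate a probability distribution by running a Markov process that leaves it invariant. They are a standard tool in Bayesian statistics and statistical physics.

One family of these methods uses piecewise-deterministic Markov processes (PDMPs) [10], which follow an ordinary differential equation between random jumps. It includes the Bouncy Particle Sampler (BPS) [8], the Zig-Zag process [6] and Randomized Hamiltonian Monte Carlo (RHMC) [7].

The generators of these processes are explicit on smooth functions. To pass from a computation on $C_c^\infty$ to a statement about the semigroup, one usually needs $C_c^\infty$ to be a core. The existence of a regular core is, for instance, a standing hypothesis in hypocoercivity theory [2, 3].

Holderrieth [16, Theorem 5.4] obtains the core $C_c^\infty$ in $C_0(\mathbb R^d)$ for globally Lipschitz $C^1$ vector fields and for jumps given by $C^1$, 1-Lipschitz random maps. In addition, the jump rate must be bounded or the jumps must preserve the norm. Durmus, Guillin and Monmarché [12] treat jump mechanisms that can be approximated uniformly in total variation by smooth ones whose semigroups preserve $C_c^1$. This covers the BPS with bounded velocities, and the recent survey [5, Proposition 2.1] rests on these two papers. Cores in $L^2$ have been found for particular samplers with smooth potentials [2, 11, 18]. All of these conditions are only sufficient.

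Our aim is to remove the smoothness and contraction requirements and to find the exact condition that remains. We prove the following.

1. If the rate is locally bounded and the formal generator maps $C_c^\infty$ into $C_0$, then the PDMP is Feller with $C_c^\infty$ as a positive core *if and only if* it admits a sequence of cut-off functions (Theorem 5.2). A positive core is in particular a core. The theorem of [16] is a special case, and its contraction hypothesis is not needed.
2. Cut-off functions exist if there is a Lyapunov function $W$ such that $\sqrt W$ has bounded carré du champ (Corollary 5.3). No unbounded growth can be allowed here, even for non-explosive Feller PDMPs (Proposition 5.6).
3. The corresponding equivalence holds in $L^p(\pi)$, $1\le p<\infty$, for measurable rates that need not be locally bounded (Theorem 5.7). This covers full Gaussian refreshment, which is excluded in [16], and targets with kinks or zeros. For the BPS and the Zig-Zag process with density $\rho$, it suffices that $\nabla\rho/\rho\in L^p_{\rm loc}(\rho\,dx)$. This condition is also necessary for the formal generator to map $C_c^\infty$ into $L^p(\pi)$ (Corollary 6.3).

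We never differentiate the semigroup in space. Instead we prove a Kato inequality for the adjoint equation. This route to cores goes back to Kato [17]. For the Laplacian on manifolds, cut-off functions are used in a similar way in [9, Appendix B] and [15], and Arendt [4] combines an abstract Kato inequality with strictly positive subeigenvectors. Reuter and Riley [19] relate the Feller property of Markov chains to the adjoint equation. For diffusions, the $L^p$ theory is developed by Eberle [13], and our statement for $p=1$ is the analogue of a theorem of Stannat [20].

Section 2 defines the processes, and Section 3 proves the Kato inequality. Section 4 deduces the Feller property. Section 5 contains the main theorems and the counterexample. Section 6 treats MCMC algorithms, and Section 7 gives two applications.

## 2 Piecewise-deterministic Markov processes

Let $E$ be a smooth embedded submanifold of a Euclidean space, without boundary and not necessarily closed or connected. Examples are open subsets of $\mathbb R^d$, $\mathbb R^d\times\mathbb S^{d-1}$ and $\mathbb R^d\times\{\pm1\}^d$. We write $\mathcal D=C_c^\infty(E)$ and $\mathcal D_+=\{f\in\mathcal D: f\ge0\}$, so that $\mathcal D=\mathcal D_+-\mathcal D_+$. Signed Radon measures have locally finite total variation, and $\mu(f)=\int f\,d\mu$. Kernels act on functions from the left and on measures from the right.

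The following assumption is in force throughout.

**Assumption 2.1.** The vector field $g$ on $E$ is locally Lipschitz. The jump kernel $K$ is a nonnegative Borel kernel on $E$ with finite rate $\lambda(z)=K(z,E)$.

The formal generator is
$$\mathcal Af(z)=Xf(z)+\int\big(f(y)-f(z)\big)K(z,dy),\qquad Xf=\langle g,\nabla f\rangle .$$

Let $\varphi_t$ be the maximal flow of $g$. Put $T_tf(z)=f(\varphi_t(z))$ if $\varphi_t(z)$ is defined, and $T_tf(z)=0$ otherwise. For $t\ge0$, let $E_t$ be the open set on which $\varphi_{-t}$ is defined. Each compact set lies in $E_t$ for small $t$, and an orbit with finite lifetime eventually leaves each compact set. For a Borel function $k:E\to[0,\infty)$ set
$$S^k_tf=\exp\Big(-\int_0^tT_sk\,ds\Big)T_tf,\qquad S_t=S_t^\lambda .$$

**Definition 2.2 (PDMP).** Starting from $z$, the process $Z$ follows the flow until $\int_0^t\lambda(\varphi_s(z))\,ds$ reaches an independent standard exponential variable. It then jumps according to $K/\lambda$ and starts afresh. It is killed if the orbit ceases to exist, if the integral passes discontinuously to $+\infty$ before a jump, or if the jump times accumulate.

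Let $P_tf(z)=\mathbb E_z[f(Z_t)]$, with $f=0$ after killing. This is a sub-Markov semigroup, and we call the process *non-explosive* if $P_t1=1$. Let $P_t^{(n)}$ be the contribution of paths with fewer than $n$ jumps. Decomposing at the last jump gives
$$P_t^{(0)}=0,\qquad P_t^{(n+1)}=S_t+\int_0^tP^{(n)}_{t-s}KS_s\,ds,\qquad P_t^{(n)}\uparrow P_t=S_t+\int_0^tP_{t-s}KS_s\,ds. \tag{2.1}$$

**Lemma 2.3 (Dynkin's formula).** Let $0\le f\in C^1_c(E)$ and $h=Xf-\lambda f$, and put
$$d_t=f-S_tf+\int_0^tS_sh\,ds .$$
Then $d_t\ge0$, and $d_t=0$ if $\lambda$ is locally bounded. At each point where $\int_0^tP_s(|h|+Kf)\,ds<\infty$,
$$P_tf=f+\int_0^tP_s\mathcal Af\,ds-d_t-\int_0^tP_{t-s}Kd_s\,ds. \tag{2.2}$$

*Proof.* The function $d_t$ is finite because $\int_0^tS_s\lambda\,ds\le1$. If $\lambda$ is locally bounded, then $s\mapsto S_sf(z)$ is locally absolutely continuous with derivative $S_sh(z)$, so $d_t=0$. For general $\lambda$, apply this to $\lambda\wedge n$ and use Fatou's lemma on the term containing $(\lambda\wedge n)f$. This gives $d_t\ge0$.

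Now insert $S_sf=f+\int_0^sS_uh\,du-d_s$ into the last identity of (2.1). By Fubini's theorem and the same identity,
$$\int_0^tS_uh\,du+\int_0^t\!\!\int_0^sP_{t-s}KS_uh\,du\,ds=\int_0^tP_sh\,ds.$$
Since $\mathcal Af=h+Kf$, we obtain (2.2). ∎

## 3 Kato inequality

We begin with the deterministic dynamics. Let $\mu,\sigma$ be signed Radon measures, and let $k:E\to[0,\infty)$ be Borel and locally $|\mu|$-integrable. We consider the equation
$$\mu(kf-Xf)=\sigma(f)\qquad\text{for all }f\in\mathcal D. \tag{3.1}$$
The first lemma is a form of the method of characteristics (compare [1, Section 8.1]).

**Lemma 3.1.** Suppose that (3.1) holds. If $f$ is bounded, Borel and zero outside a compact subset of $E_t$, then
$$\mu(f)=\mu(S^k_tf)+\int_0^t\sigma(S_s^kf)\,ds. \tag{3.2}$$
If $\mu,\sigma\ge0$, then (3.2) holds with "$\ge$" for every Borel $f\ge0$.

*Proof.* **The case $k=0$.** Let $u$ be a locally Lipschitz function with compact support whose derivative along the flow, again denoted by $Xu$, exists and is continuous. We claim that $\mu(Xu)=-\sigma(u)$. By a partition of unity we may work in one chart. There $Xu=\langle g,\nabla u\rangle$ almost everywhere. For a mollifier $j_\varepsilon$,
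$$X(u*j_\varepsilon)(z)-(Xu)*j_\varepsilon(z)=\int\langle g(z)-g(y),\nabla u(y)\rangle j_\varepsilon(z-y)\,dy=O(\varepsilon)$$
uniformly in $z$. Applying (3.1) to $u*j_\varepsilon$ proves the claim.

For $f\in C_c^\infty(E_t)$ and $s\le t$, the claim applies to $u=T_sf$, with $Xu=T_sXf$. Integrating $T_tf-f=\int_0^tT_sXf\,ds$ against $\mu$ gives (3.2). Both sides of (3.2) are Radon measures on $E_t$, so the identity extends to Borel $f$.

**Bounded $k$.** The first case, with $\sigma'=\sigma-k\mu$, gives
$$\mu(f)=\mu(T_tf)+\int_0^t\sigma'(T_sf)\,ds. \tag{3.3}$$
Insert the pointwise identity $T_tf=S^k_tf+\int_0^tT_{t-s}(kS^k_sf)\,ds$ into both terms on the right:
$$\mu(f)=\mu(S^k_tf)+\int_0^t\sigma'(S^k_sf)\,ds+\int_0^t\Big[\mu T_{t-s}+\int_0^{t-s}\sigma'T_r\,dr\Big](kS^k_sf)\,ds .$$
The function $kS_s^kf$ vanishes outside a compact subset of $E_{t-s}$. By (3.3), the last integrand therefore equals $\mu(kS^k_sf)$. This proves (3.2).

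**General $k$.** Equation (3.1) also holds with $k_n=k\wedge n$ and $\sigma_n=\sigma-(k-k_n)\mu$. We have $\sigma_n\to\sigma$ in total variation on compact sets. Also $S_s^{k_n}f\to S_s^kf$ boundedly and pointwise, with supports in a fixed compact set. Hence (3.2) passes to the limit.

**The inequality.** Let $\mu,\sigma,f\ge0$. By monotone convergence, (3.2) holds whenever $f$ vanishes outside $E_t$. For general $f$, put $t_j=jt/n$. Apply (3.2) at time $t$ to $f1_{E_t}$, and at time $t_j$ to $f1_{E_{t_j}\setminus E_{t_{j+1}}}$ for $0\le j<n$. Note that $S_s^kf$ depends only on $f|_{E_s}$. Summing, we get
$$\mu(f)\ge\mu(S^k_tf)+\int_0^t\sigma\big(S^k_s(f1_{E_{s_n}})\big)\,ds,\qquad s_n=\min\{t_j:t_j\ge s\}.$$
Each point of $E_s$ lies in $E_{s_n}$ for large $n$, so Fatou's lemma gives the result. ∎

**Lemma 3.2 (Kato inequality for deterministic dynamics).** If (3.1) holds, then $\mu^+(kf-Xf)\le\sigma^+(f)$ for all $0\le f\in C_c^1(E)$.

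*Proof.* Let $C=\operatorname{supp}f$, and let $\|\cdot\|_C$ denote total variation on $C$. Identity (3.3) does not require $k$ to be bounded, and it shows that $\|\mu T_s-\mu\|_C\to0$ as $s\to0$.

We claim that also $\|(k\mu)T_s-k\mu\|_C\to0$. For continuous $k$, this follows from the identity $(k\mu)T_s=(k\circ\varphi_{-s})\,(\mu T_s)$ on $C$. For general $k$, approximate by continuous functions in $L^1(|\mu|)$ on a compact neighbourhood $C'$ of $C$, and use that $\|\nu T_s\|_C\le\|\nu\|_{C'}$ for all $\nu$ and small $s$.

Consequently, (3.3) can be written on $C$ as
$$(1+tk)\mu=\mu T_t+\int_0^t\sigma T_s\,ds+r_t,\qquad\|r_t\|_C=o(t).$$
Taking positive parts gives
$$(1+tk)\mu^+\le\mu^+T_t+\int_0^t\sigma^+T_s\,ds+|r_t|\qquad\text{on }C.$$
Integrate $f$, subtract $\mu^+(f)$, divide by $t$ and let $t\to0$. ∎

We now add the jumps. Call a signed Radon measure $\mu$ *admissible* if $|\mu|(\lambda f+Kf)<\infty$ for all $f\in\mathcal D_+$.

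**Proposition 3.3 (Kato inequality for PDMPs).** Let $\mu$ be admissible and $\alpha\ge0$.

1. If $\mu(\mathcal Af-\alpha f)\ge0$ for all $f\in\mathcal D_+$, then $\mu^+(\mathcal Af-\alpha f)\ge0$ for all $0\le f\in C_c^1(E)$.
2. Let $\mu\ge0$, and let $\omega\ge0$ be a Radon measure. If $\mu(\alpha f-\mathcal Af)\ge\omega(f)$ for all $f\in\mathcal D_+$, then
$$\mu\ge e^{-\alpha t}\mu P_t+\int_0^te^{-\alpha s}\,\omega P_s\,ds\qquad\text{for all }t\ge0.$$

*Proof.* Put $k=\alpha+\lambda$, and recall that a nonnegative linear functional on $\mathcal D$ is a Radon measure.

(1) Equation (3.1) holds with some $\sigma\le\mu K$. Thus $\sigma^+\le\mu^+K$, and Lemma 3.2 gives the assertion.

(2) Equation (3.1) holds with some $\sigma\ge\mu K+\omega$. By Lemma 3.1,
$$\mu\ge\mu S_t^k+\int_0^t(\mu K+\omega)S^k_s\,ds .$$
Let $M^n_t=e^{-\alpha t}\mu P^{(n)}_t+\int_0^te^{-\alpha s}\omega P_s^{(n)}\,ds$. By (2.1), we have $M_t^0=0$ and
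$$M_t^{n+1}=\mu S_t^k+\int_0^t(M^n_{t-s}K+\omega)S_s^k\,ds .$$
Induction gives $M^n_t\le\mu$ for all $n$ and $t$. Now let $n\to\infty$. ∎

Apart from integrability, the only property of $K$ used here is its positivity.

## 4 PDMPs and the Feller property

We call $P_t$ *Feller* if it is a strongly continuous semigroup on $C_0(E)$, and we then denote its generator by $\mathcal L$. The first assumption makes $\mathcal A$ an operator in this space.

**Assumption 4.1.** The rate $\lambda$ is locally bounded, and $\mathcal Af\in C_0(E)$ for all $f\in\mathcal D$.

Then $Kf=\mathcal Af-Xf+\lambda f$ is bounded for $f\in\mathcal D$, and by domination for $f\in C_c(E)$. Hence every finite signed measure is admissible, and Lemma 2.3 gives
$$P_tf=f+\int_0^tP_s\mathcal Af\,ds\qquad\text{for all }f\in C_c^1(E). \tag{4.1}$$
In particular, if $P_t$ is Feller, then $\mathcal L$ extends $(\mathcal A,\mathcal D)$.

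The second assumption concerns the behaviour at infinity.

**Assumption 4.2 (Cut-off functions).** There are uniformly bounded functions $0\le\chi_n\in C_c^1(E)$, a function $W:E\to(0,\infty)$ and a constant $c\ge0$ such that $\sup_{n,z}\mathcal A\chi_n(z)<\infty$ and, pointwise,
$$\chi_n\to W,\qquad\limsup_{n\to\infty}\mathcal A\chi_n\le cW .$$

Only upper bounds on $\mathcal A\chi_n$ are required, and $W=1$ is allowed.

**Lemma 4.3.** Suppose that Assumptions 4.1 and 4.2 hold, and let $\alpha>c$. Then every finite signed measure $\mu$ satisfies
$$\mu(\mathcal Af-\alpha f)\ge0\ \text{ for all }f\in\mathcal D_+\quad\Longrightarrow\quad\mu\le0. \tag{4.2}$$

*Proof.* Proposition 3.3(1) gives $\alpha\mu^+(\chi_n)\le\mu^+(\mathcal A\chi_n)$. Dominated convergence on the left and Fatou's lemma on the right yield $\alpha\mu^+(W)\le c\mu^+(W)<\infty$. Since $W>0$, we get $\mu^+=0$. ∎

**Proposition 4.4 (Feller).** Under Assumptions 4.1 and 4.2, $P_t$ is Feller.

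*Proof.* We use the following form of the Hille–Yosida theorem [14, Theorem 4.2.2]. If a densely defined operator $A$ in $C_0(E)$ satisfies the positive maximum principle and $\alpha-A$ has dense range for some $\alpha>0$, then its closure generates a strongly continuous positive contraction semigroup.

The operator $(\mathcal A,\mathcal D)$ satisfies the positive maximum principle. If a finite signed measure $\mu$ annihilates $(\alpha-\mathcal A)\mathcal D$ with $\alpha>c$, then (4.2) applies to $\mu$ and to $-\mu$, so $\mu=0$. Hence the closure of $(\mathcal A,\mathcal D)$ generates such a semigroup $\tilde P_t$.

It remains to show that $\tilde P_t=P_t$. By (4.1), for all $\beta>0$ and $f\in\mathcal D$,
$$\int_0^\infty e^{-\beta t}P_t(\beta f-\mathcal Af)\,dt=f .$$
The same holds for $\tilde P_t$, and $(\beta-\mathcal A)\mathcal D$ is dense. The two Laplace transforms therefore agree on $C_0(E)$. For $f\in\mathcal D$, both $P_tf(z)$ and $\tilde P_tf(z)$ are continuous in $t$, so they coincide. By density, $P_t=\tilde P_t$ on $C_0(E)$. ∎

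## 5 Cores for PDMPs

Let $\mathcal L$ generate a positive contraction semigroup on $C_0(E)$ or $L^p(\pi)$, with $\mathcal D\subset\operatorname{dom}(\mathcal L)$. We call $\mathcal D$ a *positive core* if for each $0\le f\in\operatorname{dom}(\mathcal L)$ there are $f_n\in\mathcal D_+$ with $f_n\to f$ and $\mathcal Lf_n\to\mathcal Lf$ in norm. Every element of the domain has the form $(1-\mathcal L)^{-1}h^+-(1-\mathcal L)^{-1}h^-$, so a positive core is a core.

**Lemma 5.1.** Let $\mathbb B=C_0(E)$, or $\mathbb B=L^p(\pi)$ with $\pi$ a probability measure and $1\le p<\infty$. Identify $\mathbb B^*$ with a space of finite signed measures. Suppose that $P_t$ is a strongly continuous contraction semigroup on $\mathbb B$ whose generator $\mathcal L$ extends $(\mathcal A,\mathcal D)$. Suppose also that, for some $\alpha>0$, every $\mu\in\mathbb B^*$ is admissible and satisfies (4.2). Then $\mathcal D$ is a positive core.

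*Proof.* Let $0\le f\in\operatorname{dom}(\mathcal L)$, and let $\mu\in\mathbb B^*$ be nonnegative on the convex cone $\mathcal C=(\mathcal A-\alpha)\mathcal D_+$. By (4.2), $m=-\mu\ge0$. Proposition 3.3(2) with $\omega=0$ gives $m(P_tf)\le e^{\alpha t}m(f)$. Differentiating at $t=0$, we find $\mu(\mathcal Lf-\alpha f)\ge0$.

By the Hahn–Banach theorem, $(\mathcal L-\alpha)f$ lies in the closure of $\mathcal C$. Choose $f_n\in\mathcal D_+$ with $(\mathcal L-\alpha)f_n\to(\mathcal L-\alpha)f$. The resolvent is bounded, so $f_n\to f$ and hence $\mathcal Lf_n\to\mathcal Lf$. ∎

We can now prove the main theorem.

**Theorem 5.2.** Suppose that Assumption 4.1 holds. The following are equivalent.

(a) Assumption 4.2 holds.

(b) $P_t$ is Feller and $C_c^\infty(E)$ is a positive core of its generator.

In that case, the PDMP is non-explosive if and only if the cut-off functions can be chosen so that $\chi_n\to1$ and $\mathcal A\chi_n\to0$ boundedly and pointwise.

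*Proof.* That (a) implies (b) follows from Lemma 4.3, Proposition 4.4 and Lemma 5.1.

Assume (b). Take a strictly positive $h\in C_0(E)$ and put $W=(1-\mathcal L)^{-1}h=\int_0^\infty e^{-t}P_th\,dt$. Then $W>0$ and $\mathcal LW=W-h\le W$. Any sequence in $\mathcal D_+$ that converges to $W$ in graph norm satisfies Assumption 4.2 with $c=1$.

If $\chi_n\to1$ and $\mathcal A\chi_n\to0$ boundedly and pointwise, then (4.1) gives $P_t1=1$. Conversely, let $P_t1=1$ and choose $h_n\in C_c(E)$ with $0\le h_n\uparrow1$. Then $W_n=(1-\mathcal L)^{-1}h_n\uparrow1$, and $\mathcal LW_n=W_n-h_n\to0$ boundedly and pointwise. Choose $\chi_n\in\mathcal D_+$ within $1/n$ of $W_n$ in graph norm. ∎

The necessity in Theorem 5.2 concerns positive cores. We do not claim that the ordinary core property implies (a).

The next result gives two ways to check (a). From now on, $\eta:\mathbb R\to[0,1]$ is smooth and nonincreasing, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$. We write
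$$\Gamma(f)(z)=\int\big(f(y)-f(z)\big)^2K(z,dy).$$

**Corollary 5.3.** Suppose that Assumption 4.1 and one of the following conditions hold.

1. There is $V\in C^1(E)$, with $V\ge1$ and compact sublevel sets, such that
$$\sup_{z\in E}\Big\{\frac{|XV(z)|}{V(z)}+\int1\wedge\Big|\log\frac{V(y)}{V(z)}\Big|\,K(z,dy)\Big\}<\infty .$$
2. There are a strictly positive $W\in C^1(E)\cap C_0(E)$ and $c\ge0$ such that $\mathcal AW\le cW$ and $\Gamma(\sqrt W)$ is bounded.

Then $P_t$ is Feller and $\mathcal D$ is a positive core. In case (1), the PDMP is non-explosive.

*Proof.* (1) Put $\chi_n=\eta(V/n)$. The function $s\mapsto\eta(e^s)$ is bounded and Lipschitz, so $\sup_n\|\mathcal A\chi_n\|_\infty<\infty$. Since $\lambda(z)<\infty$, dominated convergence gives $\mathcal A\chi_n(z)\to0$ for each $z$.

(2) Put $\phi_n(w)=\int_0^w(1-\eta(ns))\,ds$ and $\chi_n=\phi_n(W)$. Then $\chi_n\in C_c^1(E)$, $0\le\chi_n\le W$ and $\chi_n\to W$. Moreover,
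$$\mathcal A\chi_n(z)=\phi_n'(W(z))\,\mathcal AW(z)+\int B_n\big(W(z),W(y)\big)K(z,dy),$$
where $B_n(a,b)=\phi_n(b)-\phi_n(a)-\phi_n'(a)(b-a)$. We have $0\le\phi_n'\le1$ and $0\le\phi_n''(w)\le C/w$. In particular, the first term is at most $cW(z)$.

If $1/2\le b/a\le2$, then $B_n(a,b)\le C(b-a)^2/\min(a,b)$. Otherwise we use $B_n(a,b)\le|b-a|$. In both cases
$$0\le B_n(a,b)\le C'\frac{(b-a)^2}{a+b}\le2C'(\sqrt b-\sqrt a)^2,$$
with $C'$ independent of $n$. Also $B_n(a,b)=0$ once $\min(a,b)\ge2/n$. The integral is therefore uniformly bounded and tends to zero pointwise. ∎

Condition (2) takes cancellations between jumps into account. For example, it applies with $W=(1+z^2)^{-1}$ to jumps $z\mapsto z\pm1$ on $\mathbb R$ at equal continuous rates of order $1+z^2$.

**Remark 5.4 (Comparison with [16]).** In [16], $g$ is globally Lipschitz and $Kf(z)=\lambda(z)\mathbb E[f(R^\xi(z))]$, with $\lambda$ and $R^\xi$ continuous. Either $\lambda$ is bounded and $|R^\xi(z)|\to\infty$ as $|z|\to\infty$, or $|R^\xi(z)|=|z|$. In both cases Assumption 4.1 follows by dominated convergence, and Corollary 5.3(1) applies with $V=1+|z|^2$. Neither differentiability nor contractivity of $R^\xi$ is needed. This matters for the BPS, whose reflection depends on the position and is in general not a contraction of phase space.

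Our proof also avoids [16, Lemma 5.1], which states that $P_tC_c^1\subset C^1$. The argument there keeps the jump times fixed when differentiating in the starting point, and the statement can fail for non-constant rates. For $g=0$, $R(z)=-z$ and $\lambda(z)=\big||z|-1\big|$ on $\mathbb R$, one has $P_tf=e^{-2t\lambda}f$ for odd $f$. Corollary 5.3 shows that the main theorem of [16] is nevertheless true.

**Remark 5.5 (Comparison with [12]).** The approximation used in [12] supplies a kernel $K'$ with $b=\sup_z\|K(z,\cdot)-K'(z,\cdot)\|_{TV}<\infty$. The semigroup $P'_t$ of $(g,K')$ is Feller and preserves $C_c^1$, which lies in the domain of its generator. Under Assumptions 2.1 and 4.1, the existence of one such kernel already implies Assumption 4.2.

To see this, let $\mu$ satisfy the premise of (4.2) and put $\nu=\mu^+$. For $f\in C_c^1$ with $0\le f\le1$, Proposition 3.3(1) shows that $y(t)=\nu(P_t'f)$ satisfies $y'\ge\alpha y-2b\nu(E)$. Since $y$ is bounded, $\alpha\nu(f)\le2b\nu(E)$. Hence (4.2) holds for $\alpha>2b$. This is all that the proof of (b) uses, and (b) implies (a).

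The boundedness in Corollary 5.3(2) cannot be relaxed. In particular, the Feller property and non-explosion together do not imply the core property.

**Proposition 5.6 (Sharpness).** Let $\theta:[1,\infty)\to[1,\infty)$ satisfy $\theta(r)\to\infty$ as $r\to\infty$. There is a non-explosive Feller PDMP on $\mathbb R$, with $g=0$ and smooth $\lambda$, that has the following properties.

- Assumption 4.1 holds.
- Some smooth $W\in C_0(\mathbb R)$ with $0<W\le1$ satisfies $\mathcal AW\le W$ and $\Gamma(\sqrt W)\le\theta(1/W)$.
- $\mathcal D$ is not a core.

*Proof.* **Construction.** Put $w_0=1$. For $n\ge1$, choose $0<w_n\le2^{-n}w_{n-1}^2$ with $\theta(1/w_n)\ge3\cdot2^n$, and set
$$\lambda_n=2^n/w_n,\qquad q_n=w_n/w_{n-1}.$$
Take $\psi\in C_c^\infty((-\frac14,\frac14))$ with $0\le\psi\le1=\psi(0)$. On $I_n=\{z:||z|-n|\le\frac14\}$, $n\ge1$, define
$$K(z,\cdot)=\lambda_n\psi(|z|-n)\big[q_n\delta_{(n-1)\operatorname{sgn}z}+(1-q_n)\delta_{n+1/2}\big],$$
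and put $K=0$ elsewhere. Then $\mathcal A\mathcal D\subset\mathcal D$, so Assumption 4.1 holds.

**Feller property.** The points $0$ and $n+\frac12$ are absorbing. A path from $I_n$ thus jumps at most $n$ times, and the process is non-explosive. For $f\in C_0(\mathbb R)$ and $z\in I_n$,
$$P_tf(z)=e^{-\lambda(z)t}f(z)+\int_0^t\lambda(z)e^{-\lambda(z)s}\big[q_nP_{t-s}f((n-1)\operatorname{sgn}z)+(1-q_n)f(n+\tfrac12)\big]ds,$$
while $P_tf=f$ wherever $\lambda=0$. Hence $P_tf$ is continuous. It vanishes at infinity because $q_n\to0$. Strong continuity follows from (4.1) and the density of $\mathcal D$.

**Lyapunov function.** Choose an even smooth $W\in C_0(\mathbb R)$ with $0<W\le1$, $W(0)=1$ and $W=w_n$ on $[n-\frac12,n+\frac14]$ for $n\ge1$. On $I_n$ we have $KW\le\lambda\cdot(w_n+w_{n+1})$. Therefore, on $I_n$,
$$\mathcal AW\le\lambda_nw_{n+1}\le W,\qquad\Gamma(\sqrt W)\le KW+\lambda W\le3\cdot2^n\le\theta(1/W).$$
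Both left-hand sides vanish outside the sets $I_n$.

**Failure of the core property.** Let $a_1=1$ and $a_{n+1}=a_n(1+\lambda_n)/(2\lambda_n)\le\frac34a_n$. Then $\mu=\sum_{n\ge1}a_n(\delta_n-\delta_{-n})$ is a nonzero finite measure. For $f\in\mathcal D$ put $u_n=f(n)-f(-n)$, so that $u_0=0$. The jumps to $n+\frac12$ cancel in the difference
$$\mathcal Af(n)-\mathcal Af(-n)=\lambda_n(q_nu_{n-1}-u_n).$$
Since $\lambda_{n+1}q_{n+1}=2\lambda_n$, we obtain
$$\mu(f-\mathcal Af)=\sum_{n\ge1}u_n\big[(1+\lambda_n)a_n-2\lambda_na_{n+1}\big]=0 .$$
Thus $(1-\mathcal A)\mathcal D$ is not dense in $C_0(\mathbb R)$, and $\mathcal D$ is not a core. ∎

In $L^p$ we can dispense with Assumption 4.1.

**Theorem 5.7.** Let $1\le p<\infty$. Let $\pi$ be a probability measure on $E$ such that
$$\lambda f,\ Kf\in L^p(\pi)\quad\text{and}\quad\pi(\mathcal Af)=0\qquad\text{for all }f\in\mathcal D.$$
Then $P_t$ is a strongly continuous contraction semigroup on $L^p(\pi)$, and its generator $\mathcal L_p$ extends $(\mathcal A,\mathcal D)$. Consider the following statements.

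(a) There are $0\le\chi_n\in C_c^1(E)$ with $\chi_n\to1$ and $\mathcal A\chi_n\to0$ weakly in $L^p(\pi)$.

(b) $C_c^\infty(E)$ is a positive core of $\mathcal L_p$.

(c) $\pi$ is invariant for $P_t$.

Then (a) and (b) are equivalent, and they imply (c). For $p=1$, all three are equivalent.

*Proof.* **The semigroup.** Proposition 3.3(2) with $\alpha=0$ and $\omega=0$ gives $\pi P_t\le\pi$. By Jensen's inequality, $P_t$ is a contraction on $L^p(\pi)$.

Let $f\in\mathcal D_+$, take $t$ so small that $\operatorname{supp}f\subset E_t$, and define $h$ and $d_s$ as in Lemma 2.3. Equation (3.1) holds with $\mu=\pi$, $k=\lambda$ and $\sigma=\pi K$. For $s\le t$, Lemma 3.1 gives
$$\pi(u)=\pi(S_su)+\int_0^s\pi K(S_ru)\,dr$$
for $u=f$ and, by monotone convergence, for $u=h^\pm\in L^1(\pi)$. Using $\pi(h)=-\pi K(f)$, we find
$$\pi(d_t)=\int_0^t\Big[\pi K(S_sf)+\pi(h)-\int_0^s\pi K(S_rh)\,dr\Big]ds=-\int_0^t\pi K(d_s)\,ds .$$
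Since $d_s\ge0$, both sides vanish. Together with $\pi P_s\le\pi$, this shows that the last two terms of (2.2) are zero $\pi$-almost everywhere. The integrability condition of Lemma 2.3 also holds almost everywhere.

Hence $P_tf=f+\int_0^tP_s\mathcal Af\,ds$ almost everywhere for small $t$, and $\|P_tf-f\|_p\le t\|\mathcal Af\|_p$. Strong continuity follows by density. Dividing by $t$ then gives $\mathcal L_pf=\mathcal Af$.

**(a) implies (b).** Every $\mu\in L^p(\pi)^*$ is admissible by Hölder's inequality. Suppose that $\mu$ satisfies the premise of (4.2) with $\alpha=1$. Proposition 3.3(1) gives $\mu^+(\chi_n)\le\mu^+(\mathcal A\chi_n)$, and in the limit $\mu^+(E)=0$. Now apply Lemma 5.1.

**(b) implies (c) and (a).** Since $\mathcal D$ is a core, $\pi(\mathcal L_pf)=0$ on the whole domain, so $\pi$ is invariant. Then $P_t1=1$ almost everywhere, so $1\in\operatorname{dom}(\mathcal L_p)$ and $\mathcal L_p1=0$. Approximating $1$ from $\mathcal D_+$ gives (a).

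**(c) implies (b) for $p=1$.** Let $\mu\in L^1(\pi)^*$ satisfy the premise of (4.2) with $\alpha=1$. After scaling, we may assume that $\mu^+\le\pi$. By Proposition 3.3(1), the measure $m=\pi-\mu^+$ satisfies $m(f-\mathcal Af)\ge\pi(f)$ for $f\in\mathcal D_+$. Proposition 3.3(2) and invariance give $m\ge(1-e^{-t})\pi$ for all $t$. Thus $\mu^+=0$, and Lemma 5.1 applies. ∎

## 6 MCMC algorithms fulfilling the assumptions

We write $z=(x,v)$ for position and velocity. For a target density $\rho$ on $\mathbb R^d$ and a velocity law $\kappa$, let $\pi=\rho\,dx\otimes\kappa$. Standard Gaussian velocities are refreshed by
$$Q_af(x,v)=\mathbb E\big[f(x,av+\sqrt{1-a^2}\,\xi)\big],\qquad\xi\sim\mathcal N(0,I_d),\quad0\le a\le1.$$
If $a>0$, then $Q_a\mathcal D\subset C_0$ by dominated convergence. This fails for full refreshment, $a=0$.

### 6.1 Randomized Hamiltonian Monte Carlo

Here $\rho\propto e^{-U}$, $\kappa=\mathcal N(0,I_d)$, $g(x,v)=(v,-\nabla U(x))$ and $K=\lambda_{\rm ref}Q_a$ with a constant $\lambda_{\rm ref}$.

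**Corollary 6.1.** Let $\nabla U$ be locally Lipschitz.

1. If $U$ is bounded below and $a>0$, then RHMC is non-explosive and Feller, and $\mathcal D$ is a positive core.
2. If $e^{-U}$ is integrable, then $\mathcal D$ is a positive core in $L^p(\pi)$ for all $a\in[0,1]$ and $1\le p<\infty$.

*Proof.* Let $H=U(x)+|v|^2/2$ and $\chi_n=\eta(|x|/n)\eta(H/n)\in C^1_c$. Since $XH=0$,
$$|X\chi_n|\le Cn^{-1}|v|\,1_{\{H\le2n\}}.$$
This tends to zero uniformly in case (1), and in $L^p(\pi)$ in case (2). The jump part of $\mathcal A\chi_n$ is bounded by $\lambda_{\rm ref}$ and tends to zero pointwise. In case (2), $\pi(\mathcal Af)=0$ on $\mathcal D$, because $\operatorname{div}(e^{-H}g)=0$ and $Q_a$ preserves $\pi$. Apply Theorems 5.2 and 5.7. ∎

The corresponding result in [16] requires $a>0$, a globally Lipschitz force, and $U\to\infty$ at infinity.

### 6.2 Velocity jump processes

Let $E=\mathbb R^d\times\mathcal V$, where $\mathcal V$ is a closed submanifold of $\mathbb R^d$, possibly finite. Let $g(x,v)=(v,0)$, and let $K$ be any kernel that leaves $x$ unchanged.

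**Corollary 6.2.**

1. Suppose that $\mathcal V$ is compact and that $Kf$ is continuous for all bounded continuous $f$. Then the process is non-explosive and Feller, and $\mathcal D$ is a positive core.
2. Let $\pi$ be any probability measure on $E$ such that $|v|/(1+|x|)\in L^p(\pi)$ and $\lambda1_{\{|x|\le r\}}\in L^p(\pi)$ for all $r$. If $\pi(\mathcal Af)=0$ on $\mathcal D$, then $\pi$ is invariant and $\mathcal D$ is a positive core in $L^p(\pi)$.

*Proof.* (1) The rate $\lambda=K1$ is continuous, and $\mathcal A\mathcal D\subset C_c(E)$. Apply Corollary 5.3(1) with $V=1+|x|^2$.

(2) The integrability hypotheses of Theorem 5.7 hold because jumps do not change $x$. Put $\chi_{n,m}=\eta(|x|/n)\eta(|v|/m)$. Uniformly in $m$,
$$|X\chi_{n,m}|\le C\frac{|v|}{1+|x|}1_{\{|x|\ge n\}},$$
and the right-hand side tends to zero in $L^p(\pi)$. The jump part of $\mathcal A\chi_{n,m}$ is bounded by $\lambda1_{\{|x|\le2n\}}$ and tends to zero pointwise as $m\to\infty$. Choose $m_n\ge n$ so that its $L^p$ norm is at most $1/n$. Then $\chi_{n,m_n}$ satisfies Theorem 5.7(a). ∎

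Part (2) allows randomized bounces that change the speed at an unbounded rate. It also applies, for every $p$, to the tempered BPS of [18], whose velocities are Gaussian with a standard deviation that is Lipschitz in $x$.

### 6.3 Bouncy Particle Sampler and Zig-Zag process

Let $\rho\in W^{1,1}_{\rm loc}(\mathbb R^d)$ be a probability density. Fix a Borel version of $F=-\nabla\rho/\rho$, with $F=0$ on $\{\rho=0\}$. Both samplers have the formal generator
$$\mathcal Af=\langle v,\nabla_xf\rangle+\sum_j\langle v,F_j(x)\rangle_+\big(f(x,R_j(x)v)-f\big)+\gamma(x)(Qf-f).$$
Here $R_j(x)$ is the reflection in $F_j(x)^\perp$, or the identity if $F_j(x)=0$. The refreshment rate $\gamma\ge0$ is Borel.

For the BPS there is a single field $F_1=F$, and $\kappa$ is standard Gaussian or uniform on the sphere. For the Zig-Zag process, $F_j=\langle F,e_j\rangle e_j$, and $\kappa$ is standard Gaussian or uniform on $\{\pm1\}^d$. For Gaussian $\kappa$ we take $Q=Q_a$. Otherwise $Q$ resamples $v$ from $\kappa$.

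**Corollary 6.3.**

1. Let $\rho=e^{-U}$ with $U\in C^1$, and let $\gamma$ be continuous. For Gaussian $\kappa$, assume also that $\gamma$ is bounded and $a>0$. Then the process is non-explosive and Feller, and $\mathcal D$ is a positive core.
2. Let $1\le p<\infty$ and $\gamma\in L^p_{\rm loc}(\rho\,dx)$. Then $\mathcal A\mathcal D\subset L^p(\pi)$ if and only if $F\in L^p_{\rm loc}(\rho\,dx)$. In that case, $\pi$ is invariant and $\mathcal D$ is a positive core in $L^p(\pi)$.

*Proof.* (1) For $f\in\mathcal D$, the bounce terms have compact support. They are continuous, also at the zeros of $F_j$, because the rate vanishes there. So Assumption 4.1 holds. Use Corollary 5.3(1) with $V=1+|x|^2+|v|^2$. Only Gaussian refreshments change $V$, and their rate is bounded.

(2) Let $F\in L^p_{\rm loc}(\rho\,dx)$ and put $Jf(x,v)=f(x,-v)$. Since $\nabla\rho=0$ almost everywhere on $\{\rho=0\}$, we have $\nabla\rho=-\rho F$ almost everywhere. For $f\in\mathcal D$ and bounded $h\in C^1(E)$, integration by parts and the substitution $v\mapsto R_jv$ give
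$$\pi\big(h\langle v,\nabla_xf\rangle\big)=\pi\big(f\,(\langle v,F\rangle h-\langle v,\nabla_xh\rangle)\big),$$
$$\pi\big(h\langle v,F_j\rangle_+\,f\circ R_j\big)=\pi\big(f\langle v,F_j\rangle_-\,h\circ R_j\big).$$
The operator $Q$ is symmetric in $L^2(\kappa)$ and commutes with $J$. Adding up the terms, we get
$$\pi(h\,\mathcal Af)=\pi(f\,J\mathcal AJh). \tag{6.1}$$
Taking $h=1$ gives $\pi(\mathcal Af)=0$. Since $\lambda\le|v|\sum_j|F_j|+\gamma$, Corollary 6.2(2) applies.

Conversely, let $\mathcal A\mathcal D\subset L^p(\pi)$. Then $\Gamma(f)=\mathcal A(f^2)-2f\mathcal Af\in L^p(\pi)$ for $f\in\mathcal D$. Take $f_i=\eta(|x|/r)\eta(|v|/r)v_i$ with $r\ge\sqrt d$. On $\{|x|\le r,\ |v|\le r\}$,
$$\sum_i\Gamma(f_i)\ge\sum_j\langle v,F_j\rangle_+|R_jv-v|^2=4\sum_{j:F_j\ne0}|F_j|\,\big\langle v,F_j/|F_j|\big\rangle_+^3 .$$
By the symmetry of $\kappa$, the integral of $\langle v,F_j/|F_j|\rangle_+^{3p}$ over $\{|v|\le r\}$ is a positive constant independent of $x$. Hence $F_j\in L^p_{\rm loc}(\rho\,dx)$ for each $j$. ∎

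Part (2) holds for all $p$ when $\log\rho$ is locally Lipschitz and $\gamma$ is locally bounded, whatever the tails of $\rho$. This includes posteriors with Laplace priors and smooth log-likelihoods. It also covers densities with zeros, such as $\rho\propto e^{-|x|^2}\prod_{i<j}|x_i-x_j|^\beta$ with $\beta>p-1$.

On a proper open subset of $\mathbb R^d$, the core property can depend on $p$ even for a smooth target.

**Example 6.4.** Consider the Zig-Zag process on $E=(0,\infty)\times\{\pm1\}$ with $\gamma=0$ and $\rho\propto x^{b-1}e^{-x}$, where $b>1$. Then $\mathcal D$ is a core in $L^p(\pi)$ if and only if $p\le b$.

Indeed, $\pi(\mathcal Af)=0$ on $\mathcal D$ as in (6.1). The functions $\chi_n=\eta(x/n)(1-\eta(nx))$ satisfy $\|\mathcal A\chi_n\|_p^p\le C(n^{p-b}+n^{-p})$, and $\mathcal A\chi_n\to0$ pointwise. So $\mathcal A\chi_n\to0$ in norm for $p<b$ and weakly for $p=b$, and Theorem 5.7 applies. In particular, $\pi$ is invariant and $\mathcal L_p1=0$ for every $p$.

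Now let $p>b$. For $x<b-1$ we have $\mathcal Af(x,1)=\partial_xf(x,1)$. Since $\rho^{-1/(p-1)}$ is integrable near $0$, Hölder's inequality gives $\sup_{x<b-1}|f(x,1)|\le C\|\mathcal Af\|_p$ for $f\in\mathcal D$. Hence the constant $1$ is not a limit of test functions in graph norm.

## 7 Applications

### 7.1 Invariance and time reversal

Theorem 5.7 reduces the invariance of $\pi$ to an integration by parts and a choice of cut-off functions, even if the process is not Feller. The core also identifies the adjoint semigroup.

**Corollary 7.1.** For the samplers of Section 6.3, suppose that $F,\gamma\in L^2_{\rm loc}(\rho\,dx)$. Then $P_t^*=JP_tJ$ on $L^2(\pi)$, and $\mathcal D$ is a core of both $\mathcal L_2$ and $\mathcal L_2^*$.

*Proof.* The operator $J$ is a unitary involution and preserves the core $\mathcal D$. Hence (6.1) extends to
$$\langle\mathcal L_2f,h\rangle=\langle f,J\mathcal L_2Jh\rangle\qquad\text{whenever }f,\ Jh\in\operatorname{dom}(\mathcal L_2).$$
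For such $f$ and $h$, the function $s\mapsto\langle P_sf,JP_{t-s}Jh\rangle$ has derivative zero. This gives $P_t^*=JP_tJ$ by density, and so $\mathcal L_2^*=J\mathcal L_2J$. ∎

For these samplers, this verifies the standing hypothesis [2, Condition 1] under local square integrability alone.

### 7.2 Martingale problems and forward equations

Under Assumptions 4.1 and 4.2, every solution of the martingale problem for $(\mathcal A,\mathcal D)$ is Markov with semigroup $P_t$. This follows from the core property by the argument of [16, Section 7.2]. A positive core also transfers *inequalities* from test functions to the semigroup.

**Corollary 7.2.** Suppose that Assumptions 4.1 and 4.2 hold. Let $(\mu_t)_{t\ge0}$ be a weak\* continuous family of finite signed measures with
$$\mu_t(f)-\mu_s(f)\le\int_s^t\mu_r(\mathcal Af)\,dr\qquad\text{for all }s\le t\text{ and }f\in\mathcal D_+ .$$
Then $\mu_t\le\mu_0P_t$. If equality holds in the hypothesis, then $\mu_t=\mu_0P_t$.

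*Proof.* The family is bounded in total variation on bounded time intervals. By Theorem 5.2, the hypothesis extends to all $0\le f\in\operatorname{dom}(\mathcal L)$. For such $f$, put $u_r=P_{t-r}f$. Along a partition $0=t_0<\dots<t_n=t$,
$$\mu_t(f)-\mu_0(P_tf)\le\sum_{i=0}^{n-1}\int_{t_i}^{t_{i+1}}\big[\mu_r(\mathcal Lu_{t_{i+1}})-\mu_{t_i}(\mathcal Lu_r)\big]dr .$$
The map $(r,s)\mapsto\mu_r(\mathcal Lu_s)$ is continuous, so the right-hand side tends to zero with the mesh. For the last assertion, apply the result to $\mu_t$ and to $-\mu_t$. ∎
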